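\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\zeros}{\boldsymbol{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Tight bounds on the split and lattice-free rank of the\\
stability number inequality in dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodur, Del Pia, Dey and Molinaro proved that closing an integrality gap $g$ of a well-behaved packing program takes at least $\log_2 g$ rounds of split cuts, and that the stable set problem on the complete graph attains this order. We show that for almost all graphs the true number of rounds has the order of the square of this bound. Consider the edge relaxation of the unweighted maximum stable set problem on $G(n,1/2)$. With high probability, split cuts close the gap in $(1+o(1))\ln n\,\log_2 n$ rounds, and for $t\le \ln n\,\log_2 n$ the bound after $t$ rounds is $n e^{-\sqrt{t\ln 2}}$ up to polylogarithmic factors. The number of rounds is $\Theta(\ln n/\ln(1+k/\ln n))$ for $k$-branch split cuts with $1\le k\le n$. It is $\Theta(\ln^2 n/\ln k)$ for lattice-free cuts with $2\le k\le n^{1-\epsilon}$ facets, where $\epsilon>0$ is fixed. The lower bounds come from a stronger relation between gap and rank for packing sets whose valid inequalities have few large coefficients.

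\medskip
\noindent\textbf{Keywords.} Integer programming, packing, stable set, random graph, split rank, multi-branch split rank, lattice-free rank
\end{abstract}

\section{Introduction}

\emph{Split cuts} \cite{CKS} contain the Chv\'atal--Gomory (CG) cuts as a special case, and are in turn generalized by \emph{multi-branch split cuts} \cite{LR} and \emph{lattice-free cuts} (see \cite{DDGNS}). The \emph{rank} of an inequality with respect to one of these families is the number of rounds of cuts needed to derive it. Bodur, Del Pia, Dey and Molinaro \cite{BDDM} bounded all three ranks from below in terms of the \emph{integrality gap} $g$ of a well-behaved packing program. In particular, at least $\log_2 g$ rounds of split cuts are needed to close the gap. They also showed that $O(\log g)$ rounds suffice for the stable set problem on the complete graph.

The complete graph is a special instance. Its integer optimum is $1$, and rounding down a right-hand side has the greatest effect when that side is small. The example therefore leaves open how far the bounds of \cite{BDDM} can be improved on other graphs.

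We answer this question for almost all graphs. For the cardinality objective on the random graph $G(n,1/2)$, with high probability the number of rounds of split cuts needed to close the gap is
\[
\left(\tfrac12+o(1)\right) z^I\ln g=(\ln 2+o(1))\,(\log_2 g)^2 ,
\]
where $z^I$ is the integer optimum. We also find the bound obtained after each round, up to polylogarithmic factors. For disjunctions built from $k\le n$ splits, and for lattice-free sets with $k\le n^{1-\epsilon}$ facets ($\epsilon>0$ fixed), we find the number of rounds up to a constant factor.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results and compares them with earlier work. The proofs for packing sets, arbitrary graphs and random graphs are in Sections~\ref{sec:packing}, \ref{sec:graphs} and~\ref{sec:random}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$. The unit vectors are $e_1,\dots,e_n$, and $\ones$ is their sum. Constants in asymptotic notation are absolute unless we say otherwise.

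\paragraph{Sets.}
A set $Q\subseteq\R^n_+$ is \emph{down-closed} if it contains every $y$ with $\zeros\le y\le x$ for some $x\in Q$. In this paper a \emph{packing set} is a compact, convex, down-closed set that contains $e_1,\dots,e_n$. The last requirement is the \emph{well-behavedness} of \cite{BDDM}. The integer hull of $Q$ is $Q^I=\conv(Q\cap\Z^n)$. For nonzero $c\in\R^n_+$, the maxima of $c^\top x$ over $Q$ and $Q^I$ are $z^{LP}(c)$ and $z^I(c)$, and their ratio is the integrality gap. The \emph{anti-blocker} of $Q$ is
\[
A(Q)=\{a\in\R^n_+\mid a^\top x\le 1\ \text{for all }x\in Q\}.
\]
For a packing set we have $A(Q)\subseteq A(Q^I)\subseteq[0,1]^n$, and a point $x\ge\zeros$ lies in $Q$ exactly when $a^\top x\le1$ for all $a\in A(Q)$.

\paragraph{Closures.}
A family $\cM$ of open sets without integer points defines the closure
\[
\cM(Q)=\bigcap_{M\in\cM}\conv(Q\setminus M).
\]
A \emph{split set} has the form $\{x\mid \pi_0<\pi^\top x<\pi_0+1\}$ with $(\pi,\pi_0)\in\Z^n\times\Z$. The unions of at most $k$ split sets form the family $\cS^k$, which gives the \emph{$k$-branch split closure}. The \emph{split closure} is $\cS=\cS^1$. For $k\ge2$, the family $\cL^k$ consists of the sets that are defined by at most $k$ strict linear inequalities and contain no integer point. Its nonempty members are the interiors of the full-dimensional lattice-free polyhedra with at most $k$ facets, so it gives the \emph{$k$-lattice-free closure} of \cite{BDDM}. The CG closure $\cC(Q)$ is obtained by adding $\pi^\top x\le\lfloor\max_{y\in Q}\pi^\top y\rfloor$ for all $\pi\in\Z^n$. All these operators are monotone in $Q$, and $\cS(Q)\subseteq\cC(Q)$.

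When the closure $\cM$ is clear, we put $Q_0=Q$ and $Q_{t+1}=\cM(Q_t)$. We let $\rank_\cM(Q,c)$ be the least $t$ for which $c^\top x\le z^I(c)$ is valid for $Q_t$. Lower bounds on this number also bound the number of rounds needed to reach $Q^I$. Our upper bounds concern only the given objective.

\paragraph{Graphs.}
The \emph{edge relaxation} of a graph $G$ on the vertex set $[n]$ is the packing set
\[
P=\{x\in[0,1]^n\mid x_u+x_v\le1\ \text{for every edge }uv\}.
\]
Let $\alpha(S)$ be the largest size of a stable set contained in $S$, and let $\alpha=\alpha([n])$. The \emph{stability number inequality} is $\ones^\top x\le\alpha$. We write $\rank_\cM(G)=\rank_\cM(P,\ones)$ for its rank, and $z^\cM_t=\max\{\ones^\top x\mid x\in P_t\}$. Since $\frac12\ones\in P$, we have $n/2\le z^\cM_0\le n$.

The random graph $G(n,1/2)$ is uniformly distributed over all graphs on $[n]$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. With high probability $\alpha=(2+o(1))\log_2n$, so the integrality gap is $\Theta(n/\ln n)$.

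\section{Main results}\label{sec:main}

\subsection{Lower bounds for packing sets}

Well-behavedness says that a vector $a\in A(Q^I)$ has no coefficient above $1$. We use a smaller threshold and allow exceptions. For $r\ge1$ and $h\ge0$, call a packing set $Q$ \emph{$(r,h)$-wide} if
\[
x(\{j\mid a_j>1/r\})\le h\qquad\text{for all }a\in A(Q^I)\text{ and }x\in Q.
\]
Every packing set is $(1,0)$-wide. The exceptions are what makes the definition useful for graphs, where $x_v\le1$ is always a valid inequality.

\begin{observation}\label{obs:wide}
If every set of $m$ vertices of $G$ contains a stable set of size at least $r\ge 1$, then $P$ is $(r,m)$-wide.
\end{observation}

Indeed, if $a\in A(P^I)$ had $m$ coefficients above $1/r$, some stable set $I$ would have $a(I)>1$.

\begin{theorem}\label{thm:wide}
Let $Q$ be an $(r,h)$-wide packing set and let $t\ge0$.
\begin{enumerate}
\item[(i)] For the closure $\cS^k$, if $Q\subseteq\lambda Q_t$ then $Q\subseteq\big((1+k/r)\lambda+h\big)Q_{t+1}$. In particular,
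\[
Q\subseteq(1+k/r)^t\,(1+th)\,Q_t .
\]
\item[(ii)] For the closure $\cL^k$,
\[
Q\subseteq e\,(ek)^{(2t+1)/r}\,\big(1+(k+1)th\big)\,Q_t .
\]
\end{enumerate}
\end{theorem}

The factors per round in \cite{BDDM} are $2$ for $\cS$, $\min\{2^k,n\}+1$ for $\cS^k$, and $\min\{k,n\}+1$ for $\cL^k$. The first is the case $k=r=1$, $h=0$ of part (i). In Theorem~\ref{thm:wide} the base of the exponential tends to $1$ as $r$ grows, and the exceptional coordinates cost only a factor linear in $t$.

Part (i) is proved in Section~\ref{sec:wide1} from a zero-sum lemma of Paat, Weismantel and Weltge \cite{PWW}. For part (ii), in Section~\ref{sec:wide2}, we follow an exponential moment of the coefficients of the valid inequalities from one round to the next.

If $W$ is a positive integer and $We_j\in Q$ for all $j$, then $Q$ is $(W,0)$-wide. This gives an immediate consequence for programs with large capacities.

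\begin{corollary}
Let $Q$ be a packing set that contains $We_1,\dots,We_n$ for a positive integer $W$, and let $g=z^{LP}(c)/z^I(c)$. Then
\[
\rank_{\cS^k}(Q,c)\ge\frac{\ln g}{\ln(1+k/W)}
\qquad\text{and}\qquad
\rank_{\cL^k}(Q,c)\ge\frac{W\ln(g/e)}{2\ln(ek)}-\frac12 .
\]
\end{corollary}

\subsection{Upper bounds for arbitrary graphs}

An averaging argument in the style of Chv\'atal, Cook and Hartmann \cite{CCH} gives $\rank_\cC(G)\le\lceil(\alpha+1)\ln n\rceil$; see Lemma~\ref{lem:basic}. On random graphs this loses a factor of two, because it charges $\alpha$ even to small subgraphs. The next theorem charges each size only its average stability number. For a vertex set $S$, let $\bar\alpha_i(S)$ be the average of $\alpha(W)$ over the $i$-element subsets $W$ of $S$, and put
\[
\Psi(S)=\sum_{i=1}^{|S|}\frac{\bar\alpha_i(S)+1}{i}.
\]

\begin{theorem}\label{thm:cg}
Let $S$ be a nonempty vertex set in any graph, let $0<\epsilon<1$, and put $b=\alpha(S)$ and $N=\lceil\Psi(S)/(1-\epsilon)\rceil$. Then $x(S)\le b$ is valid after
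\[
N+\left\lceil(b+1)\ln\frac{N(b+1)}{\epsilon}\right\rceil
\]
rounds of CG cuts applied to $P$.
\end{theorem}

The function $\Psi$ is the potential of Hart and Mas-Colell \cite{HM} for the cooperative game in which a nonempty coalition $W$ has value $\alpha(W)+1$. The proof in Section~\ref{sec:cg} shows that one round is worth almost one unit of this potential.

For the stronger closures we prove the following in Section~\ref{sec:branch}.

\begin{theorem}\label{thm:branch}
Let $G$ be any graph on $n\ge2$ vertices and let $1\le k\le n$. Then
\begin{enumerate}
\item[(i)] $\rank_{\cS^k}(G)=O\big(\ln n/\ln(1+k/\alpha)\big)$;
\item[(ii)] $\rank_{\cL^{2^k}}(G)\le\rank_{\cS^k}(G)$;
\item[(iii)] $\rank_{\cL^{2n+1}}(G)\le1$.
\end{enumerate}
\end{theorem}

\subsection{Application to random graphs}

In $G(n,1/2)$, all induced subgraphs of a given, not too small, size have stability number at least about the average for that size. This makes the lower and upper bounds meet. Put
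\[
t^*=\ln n\,\log_2 n=\frac{\ln^2n}{\ln2}.
\]

\begin{theorem}[Split cuts]\label{thm:split}
With high probability, $G=G(n,1/2)$ satisfies the following for both $\cM=\cS$ and $\cM=\cC$:
\begin{enumerate}
\item[(i)] $\ln(n/z^\cM_t)=\sqrt{t\ln2}+O(\ln\ln n)$ simultaneously for all integers $0\le t\le t^*$;
\item[(ii)] $\rank_\cM(G)=t^*+O(\ln n\,\ln\ln n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Multi-branch and lattice-free cuts]\label{thm:general}
Fix $0<\epsilon<1$. With high probability, $G=G(n,1/2)$ satisfies
\begin{align*}
\rank_{\cS^k}(G)&=\Theta\left(\frac{\ln n}{\ln(1+k/\ln n)}\right)&&\text{for all }1\le k\le n,\\
\rank_{\cL^k}(G)&=\Theta\left(\frac{\ln^2 n}{\ln k}\right)&&\text{for all }2\le k\le n^{1-\epsilon}.
\end{align*}
Only the constant in the lower bound for $\cL^k$ depends on $\epsilon$.
\end{theorem}

These ranks exceed the lower bounds of \cite{BDDM} by a factor of order $\ln n$ for split cuts, for $k$-branch split cuts with $k\le\ln n$, and for lattice-free cuts in the whole stated range. Lattice-free sets with $n^{0.99}$ facets still need $\Theta(\ln n)$ rounds. With $2n+1$ facets one round suffices by Theorem~\ref{thm:branch}(iii), so some restriction on $k$ is necessary. Both theorems are proved in Section~\ref{sec:random}, where we also observe that they hold for the clique relaxation.

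Apart from \cite{BDDM}, the closest earlier work is \cite{CCH}. It gives a lower bound of $\frac{s}{\chi}\ln\frac{n}{\chi\alpha}$ on the CG rank of the stability number inequality when all $s$-vertex subgraphs are $\chi$-colorable ($2\le\chi<s$), as well as an upper bound of $O(\alpha\ln n)$. Together with the theorem of Bollob\'as \cite{Bol}, these already give the order $\ln^2n$ \emph{for CG cuts} on $G(n,1/2)$. The idea of following a shrinking multiple of a fractional point also comes from \cite{CCH}, and Pokutta and Stauffer \cite{PS} used it to relate CG rank to the gap. As far as we know, the leading constant and the estimate for each round in Theorem~\ref{thm:split} are new even for CG cuts. For the other three closures we know of no earlier lower bound for this inequality on $G(n,1/2)$ beyond order $\ln n$.

Related bounds for aggregation closures appear in \cite{BDDMP}. Dash and Dubey \cite{DD} prove linear lower bounds on the multi-branch split rank of certain polytopes without integer points. Eisenbrand, Fiorini, Rohwedder and Wei \cite{EFRW} approximate any fixed number of CG rounds on $0/1$ packing polytopes by local relaxations. Finally, Theorem~\ref{thm:split}(i) is a cutting-plane counterpart of a result of Feige and Krauthgamer \cite{FK}, who showed that $t=o(\log n)$ rounds of the semidefinite Lov\'asz--Schrijver procedure give a value of roughly $\sqrt{n/2^t}$ on $G(n,1/2)$.

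\section{Proofs for packing sets}\label{sec:packing}

Let $\cM\in\{\cS^k,\cL^k\}$. An \emph{$\cM$-cut} for $Q$ is a vector $c\in\R^n_+$ such that $c^\top x\le1$ holds on $Q\setminus M$ for some $M\in\cM$. The following lemma is the packing invariance of \cite{BDDM}, in the form we need. We include the argument.

\begin{lemma}\label{lem:inv}
If $Q$ is a packing set, then
\[
\cM(Q)=\{x\ge\zeros\mid c^\top x\le1\text{ for every $\cM$-cut $c$ for $Q$}\},
\]
and this is a packing set with the same integer points as $Q$. Moreover, a closed, convex, down-closed set $K\subseteq\R^n_+$ that contains all $\cM$-cuts for $Q$ also contains $A(\cM(Q))$.
\end{lemma}

\begin{proof}
The inclusion ``$\subseteq$'' is clear. Suppose that $x\ge\zeros$ lies outside $\conv(Q\setminus M)$. This set is compact and contains $\zeros$, so there is an inequality $d^\top y\le1$ that holds on $Q\setminus M$ and is violated by $x$. Let $\breve y$ be obtained from $y$ by setting to zero the coordinates $j$ with $d_j<0$. The set $M'=\{y\mid\breve y\in M\}$ belongs to $\cM$. If $y\in Q\setminus M'$, then $\breve y\in Q\setminus M$ and $\breve d^\top y=d^\top\breve y\le1$. Thus $\breve d$ is an $\cM$-cut, and $\breve d^\top x\ge d^\top x>1$. This proves the formula. As $Q\cap\Z^n\subseteq\cM(Q)\subseteq Q$, the first assertion follows.

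Now let $a\ge\zeros$ lie outside $K$. By separation there is $y$ with $a^\top y>1$ and $c^\top y\le1$ for all $c\in K$. Since $K$ is down-closed, we may replace $y$ by its positive part. Then $y\in\cM(Q)$, so $a\notin A(\cM(Q))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}(i)}\label{sec:wide1}

\begin{lemma}[{\cite[Lemma 1]{PWW}}]\label{lem:pww}
Let $\Pi\in\Z^{k\times n}$ and let $y\in\R^n_+$ satisfy $\ones^\top y\ge k$. Then there is a nonzero $u$ with $\zeros\le u\le y$ and $\Pi u\in\Z^k$.
\end{lemma}

Suppose that $Q\subseteq\lambda Q_t$, and fix $x\in Q$. Let $c$ be an $\cS^k$-cut for $Q_t$, valid on $Q_t\setminus M$. Note that $c\in A(Q^I)$. Let the rows of $\Pi\in\Z^{k\times n}$ be the vectors $\pi$ of the split sets that form $M$.

Choose $u$ to maximize $\ones^\top u$ over the nonempty compact set $\{u\mid\zeros\le u\le x/\lambda,\ \Pi u\in\Z^k\}$. Then $u\in Q_t\setminus M$, so $c^\top u\le1$. By maximality and Lemma~\ref{lem:pww}, $\ones^\top(x/\lambda-u)<k$. Hence $v=x-\lambda u$ satisfies $\zeros\le v\le x$ and $\ones^\top v<k\lambda$. Since $c\le\ones$,
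\[
c^\top x=\lambda c^\top u+c^\top v\le\lambda+\frac{\ones^\top v}{r}+x(\{j\mid c_j>1/r\})\le\Big(1+\frac kr\Big)\lambda+h .
\]
Lemma~\ref{lem:inv} gives the first claim. The second follows by induction from $Q=Q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:wide}(ii)}\label{sec:wide2}

As in \cite{BDDM}, we first trace a lattice-free cut back to $k$ valid inequalities.

\begin{lemma}\label{lem:premises}
Let $c$ be an $\cL^k$-cut for a packing set $Q$. There are $a^1,\dots,a^k\in A(Q)$ such that every $z\in\Z^n_+$ with $c^\top z>1$ satisfies $(a^i)^\top z\ge1$ for some $i$.
\end{lemma}

\begin{proof}
Let $c^\top x\le1$ hold on $Q\setminus M$. The complement of $M$ is a union of $k$ convex sets $D_1,\dots,D_k$ and contains $\Z^n$. Put $D_i'=\{x\in D_i\mid x\ge\zeros,\ c^\top x>1\}$. If $D'_i$ is empty, take $a^i=\zeros$. Otherwise $D'_i$ is a nonempty convex set disjoint from $Q$. As $Q$ is down-closed, $D_i'$ is also disjoint from $Q-\R^n_+$. So there are $a\ne\zeros$ and $\delta$ with $a^\top x\le\delta$ on $Q-\R^n_+$ and $a^\top x\ge\delta$ on $D_i'$. The first condition forces $a\ge\zeros$ and $\delta\ge\max_ja_j>0$. Take $a^i=a/\delta$.
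\end{proof}

Define
\[
\theta=r+\ln k,\qquad \beta=\frac{r}{r+\ln k}\cdot\frac{r}{r+1},\qquad \kappa=e^{\theta/r}=e\,k^{1/r},\qquad \rho=(ek)^{2/r}.
\]
The choice of $\beta$ ensures that
\begin{equation}\label{eq:beta}
\beta\Big(1+\frac1r\Big)+\frac{\ln k}{\theta}=1 .
\end{equation}
For $v\ge0$, let $\psi(v)=\int_0^v\min\{e^{\theta u},\kappa\}\,du$. This function is convex and increasing, and $v\le\psi(v)\le\kappa v$. On $[0,1/r]$ it equals $(e^{\theta v}-1)/\theta$. For $v$ in this interval,
\[
\psi(\beta v)=\beta\int_0^ve^{\theta\beta u}\,du\ge\beta\, e^{-\theta(1-\beta)/r}\,\psi(v).
\]
We have $1/\beta\le e^{(1+\ln k)/r}$ and $\theta(1-\beta)=\ln k+\frac{r}{r+1}\le1+\ln k$. Therefore
\begin{equation}\label{eq:psi}
\psi(v)\le\rho\,\psi(\beta v)\qquad\text{for }0\le v\le1/r.
\end{equation}

Fix $x\in Q$, and put
\[
F(a)=\sum_{j=1}^nx_j\psi(a_j),\qquad F_t=\max\{F(a)\mid a\in A(Q_t)\}.
\]

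\begin{lemma}\label{lem:moment}
$F_{t+1}\le\rho F_t+\kappa(k+1)h$.
\end{lemma}

\begin{proof}
The sublevel sets of $F$ in $\R^n_+$ are closed, convex and down-closed. By Lemma~\ref{lem:inv}, it suffices to bound $F(c)$ for an $\cL^k$-cut $c$ for $Q_t$. Take $a^1,\dots,a^k\in A(Q_t)$ from Lemma~\ref{lem:premises}. Let $H$ be the set of coordinates in which one of $c,a^1,\dots,a^k$ exceeds $1/r$. These $k+1$ vectors lie in $A(Q^I)$, so $x(H)\le(k+1)h$. Let $J=\{j\notin H\mid c_j>0\}$. We claim that
\begin{equation}\label{eq:claim}
\sum_{j\in J}x_j\psi(\beta c_j)\le\sum_{j\in J}x_j\psi(a^i_j)\qquad\text{for some }i\in[k].
\end{equation}

Suppose not. Then $x(J)>0$, and since all arguments of $\psi$ in \eqref{eq:claim} lie in $[0,1/r]$,
\[
\sum_{j\in J}x_je^{\theta a^i_j}<\sum_{j\in J}x_je^{\theta\beta c_j}\qquad\text{for every }i\in[k].
\]
We build an integer point that contradicts Lemma~\ref{lem:premises}, by a greedy rounding in the spirit of \cite{Young}. Let
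\[
\Phi(z)=\sum_{i=1}^k\exp\big(\theta(a^i-\beta c)^\top z\big).
\]
Draw $j\in J$ with probability proportional to $x_je^{\theta\beta c_j}$. By assumption, $\E\,e^{\theta(a^i_j-\beta c_j)}<1$ for every $i$. So for every $z$ there is $j\in J$ with $\Phi(z+e_j)\le\Phi(z)$.

Start at $z=\zeros$, where $\Phi=k$, and take such steps until $c^\top z>1$. Each step raises $c^\top z$ by at least $\min_{j\in J}c_j>0$ and by at most $1/r$. We thus reach $z\in\Z^n_+$ with $1<c^\top z\le1+1/r$ and $\Phi(z)\le k$. As $k\ge2$, each term of $\Phi(z)$ is strictly less than $k$. By \eqref{eq:beta},
\[
(a^i)^\top z<\beta c^\top z+\frac{\ln k}{\theta}\le1\qquad\text{for every }i\in[k].
\]
This contradicts Lemma~\ref{lem:premises} and proves \eqref{eq:claim}.

Finally, \eqref{eq:psi}, \eqref{eq:claim} and $c\le\ones$ give
\[
F(c)=\sum_{j\in J}x_j\psi(c_j)+\sum_{j\in H}x_j\psi(c_j)\le\rho F_t+\kappa(k+1)h.\qedhere
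\]
\end{proof}

For $a\in A(Q)$ we have $F(a)\le\kappa a^\top x\le\kappa$, so $F_0\le\kappa$. By Lemma~\ref{lem:moment} and induction,
\[
F_t\le\kappa\rho^t\big(1+(k+1)th\big)\le e\,(ek)^{(2t+1)/r}\big(1+(k+1)th\big)=:\lambda .
\]
Every $a\in A(Q_t)$ satisfies $a^\top x\le F(a)\le\lambda$. Hence $x/\lambda\in Q_t$. \qed

\section{Proofs for arbitrary graphs}\label{sec:graphs}

The main proofs in this section run backwards through the rounds: a violated inequality for $P_t$ is turned into a simpler violated inequality for $P_{t-1}$. For the closures $\cC$ and $\cS^k$, an integer $b$ and $t\ge1$, the definition of a CG cut gives:
\begin{equation}\label{eq:round}
\text{if $y(S)>b$ for some $y\in P_t$, then $y'(S)\ge b+1$ for some $y'\in P_{t-1}$.}
\end{equation}
We also note that
\begin{equation}\label{eq:base}
\text{if $\alpha(S)\le b$ and $|S|\le b+1$, then $x(S)\le b$ is valid for $P$,}
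\end{equation}
because either $|S|\le b$ or $S$ contains an edge.

\subsection{Proof of Theorem~\ref{thm:cg}}\label{sec:cg}

Here $P_t$ is the $t$-th CG closure. Call a vertex set $R$ \emph{$t$-violated} if $y(R)>\alpha(R)$ for some $y\in P_t$. We begin with the simple bound.

\begin{lemma}\label{lem:basic}
A nonempty set $R$ is not $t$-violated if $t\ge(\alpha(R)+1)\ln|R|$.
\end{lemma}

\begin{proof}
Fix $b=\alpha(R)$. Suppose that $W\subseteq R$ has weight more than $b$ under some point of $P_i$, where $i\ge1$. By \eqref{eq:round} there is $y\in P_{i-1}$ with $y(W)\ge b+1$. Delete the $\lceil|W|/(b+1)\rceil-1$ lightest vertices of $W$. They carry less than a $1/(b+1)$ fraction of $y(W)$, so the remaining set $W'$ has $y(W')>b$. Moreover,
\[
|W'|-(b+1)\le\Big(1-\frac1{b+1}\Big)\big(|W|-(b+1)\big).
\]
If $R$ were $t$-violated, $t$ such steps would give a subset of $R$ with at most $b+1$ vertices and weight more than $b$ under a point of $P$. This contradicts \eqref{eq:base}.
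\end{proof}

\begin{lemma}\label{lem:potential}
The function $\Psi$ is monotone under inclusion, and every nonempty $W$ satisfies
\[
\sum_{v\in W}\big(\Psi(W)-\Psi(W\setminus\{v\})\big)=\alpha(W)+1 .
\]
\end{lemma}

\begin{proof}
For $i<|W|$, the average of $\bar\alpha_i(W\setminus\{v\})$ over $v\in W$ is $\bar\alpha_i(W)$. So $\Psi(W)$ exceeds the average of $\Psi(W\setminus\{v\})$ by its last term, $(\alpha(W)+1)/|W|$. This is the identity.

For monotonicity, put $f(\emptyset)=0$ and $f(W)=\alpha(W)+1$ otherwise. Let $W_\eta$ contain each vertex of $W$ independently with probability $\eta$. Since $\int_0^1\binom{w}{i}\eta^{i-1}(1-\eta)^{w-i}\,d\eta=1/i$ for $1\le i\le w$, we have
\[
\Psi(W)=\int_0^1\E f(W_\eta)\,\frac{d\eta}{\eta}.
\]
As $f$ is monotone, so is $\Psi$.
\end{proof}

We keep the violated set in two parts. The part $U$ is measured by the potential. The part $R$ collects the few vertices that were too heavy to delete.

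\begin{lemma}\label{lem:step}
Let $S$, $b$ and $\epsilon$ be as in Theorem~\ref{thm:cg}. Let $U,R\subseteq S$ be disjoint, and let $U\cup R$ be $t$-violated with $t\ge1$. Then there are disjoint $U',R'\subseteq S$ such that $U'\cup R'$ is $(t-1)$-violated, $|R'|\le|R|+(b+1)/\epsilon$, and either $U'=\emptyset$ or $\Psi(U')\le\Psi(U)-(1-\epsilon)$.
\end{lemma}

\begin{proof}
The set $P_{t-1}$ is convex and contains $\zeros$, so its points may be scaled down. By \eqref{eq:round} there is thus $y\in P_{t-1}$ with
\begin{equation}\label{eq:excess}
y(U\cup R)=\alpha(U\cup R)+1 .
\end{equation}
We make two preparations, neither of which increases $\Psi(U)$. First, move every $v\in U$ with $y_v>\epsilon$ to $R$. At most $(b+1)/\epsilon$ vertices move. Second, if some $W\subseteq U$ has $y(W)\ge\alpha(W)+1$, choose an inclusion-minimal one, replace $(U,R)$ by $(W,\emptyset)$, and scale $y$ down to restore \eqref{eq:excess}. Now \eqref{eq:excess} holds, $y_v\le\epsilon$ on $U$, and $y(W)\le\alpha(W)+1$ for all $W\subseteq U$.

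By Lemma~\ref{lem:potential}, every nonempty $W\subseteq U$ therefore has a vertex $v$ with $\Psi(W)-\Psi(W\setminus\{v\})\ge y_v$. Delete such vertices from $U$ one at a time. Stop as soon as no vertex is left or the deleted weight is at least $1-\epsilon$. Let $U'$ be what remains, and let $R'=R$. The potential has dropped by at least the deleted weight. That weight is less than $1$, since each vertex weighs at most $\epsilon$. So \eqref{eq:excess} gives $y(U'\cup R')>\alpha(U\cup R)\ge\alpha(U'\cup R')$.
\end{proof}

Let $t'=\lceil(b+1)\ln(N(b+1)/\epsilon)\rceil$, and suppose that $S$ is $(N+t')$-violated. Apply Lemma~\ref{lem:step} repeatedly, starting from $(U,R)=(S,\emptyset)$. Nonempty sets have positive potential, so $U$ is empty after at most $N$ steps. Then $R$ is $t'$-violated, hence nonempty, with $|R|\le N(b+1)/\epsilon$ and $\alpha(R)\le b$. This contradicts Lemma~\ref{lem:basic}. \qed

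\subsection{Proof of Theorem~\ref{thm:branch}}\label{sec:branch}

\subsubsection{Part (i)}

Here $P_t$ is the $t$-th closure with respect to $\cS^k$. Given at most $k$ vertex sets $B$, which we call blocks, we use the split sets $\{x\mid0<x(B)<1\}$. They show that every point of $P_{t}$ is a convex combination of points of $P_{t-1}$ in which each block has weight $0$ or at least $1$.

\medskip
\noindent\emph{Case 1: $k\ge2(\alpha+1)$.} Let $q=\lfloor k/(\alpha+1)\rfloor\ge2$. We show by induction that $x(S)\le\alpha$ is valid for $P_t$ whenever $|S|\le(\alpha+1)q^t$. For $t=0$ this is \eqref{eq:base}. For $t\ge1$, partition $S$ into $(\alpha+1)q\le k$ possibly empty blocks of size at most $q^{t-1}$. Consider a point of $P_{t-1}$ in which each block has weight $0$ or at least $1$. By induction, any $\alpha+1$ blocks have total weight at most $\alpha$. So at most $\alpha$ blocks have positive weight, and their total weight is at most $\alpha$. This completes the induction.

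It follows that $\lceil\log_qn\rceil$ rounds suffice. Since $1+k/\alpha\le2q+3\le q^3$ and $q\le n$, this is $O(\ln n/\ln(1+k/\alpha))$.

\medskip
\noindent\emph{Case 2: $k\le2\alpha$.} A \emph{state at time $t$} is a pair $(S,y)$ with $y\in P_t$ and positive excess $\Delta=y(S)-\alpha$. Its \emph{score} is $\Delta/|S|^p$, where $p=64\alpha/k\ge1$. Since $\Delta\le|S|$, every score is at most $1$.

We claim that a state at time $t\ge1$ with $|S|\ge8\alpha$ yields a state at time $t-1$ whose score is at least $3/2$ times as large. It suffices to find a state of one of two kinds:
\begin{enumerate}
\item[(a)] the set is $S$ and the excess is at least $3\Delta/2$;
\item[(b)] the set has at most $(1-\frac{k}{32\alpha})|S|$ vertices and the excess is at least $\Delta/2$.
\end{enumerate}
Indeed, in (b) the score grows by a factor of at least $e^2/2$.

Let $d=\lfloor|S|/(8\alpha)\rfloor\ge|S|/(16\alpha)$, and let $U$ consist of the $kd\le|S|/4$ lightest vertices of $S$. Then $y(U)\le\frac{k}{8\alpha}\,y(S)$. If $\Delta\ge\alpha$, then $y(U)\le y(S)/4\le\Delta/2$, and $(S\setminus U,y)$ is of kind (b).

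Otherwise $y(S)<2\alpha$, so $y(U)\le k/4$. Partition $U$ into $k$ blocks of size $d$. Write $y=\E Y$, where $Y$ is a random point of $P_{t-1}$ with finitely many values, in which each block has weight $0$ or at least $1$. The number of blocks of positive weight is at most $Y(U)$. By Markov's inequality, the event $\mathcal{E}$ that at least $k/2$ blocks have weight $0$ has probability at least $1/2$.

If some outcome in $\mathcal{E}$ has $Y(S)-\alpha\ge\Delta/2$, delete its blocks of weight $0$ from $S$. This removes at least $kd/2$ vertices and gives a state of kind (b). If there is no such outcome, then $\E[Y(S)-\alpha]=\Delta$ forces an outcome with $Y(S)-\alpha\ge3\Delta/2$, which is of kind (a). The claim is proved.

Next, there is no state with $|S|<8\alpha$ at a time $t\ge\lceil8\alpha/k\rceil$. To see this, use $k$ single vertices of $S$ as blocks and pass to a point of the convex combination that still has positive excess. Repeat with further vertices. Coordinates that are already $0$ or $1$ do not change. After $\lceil|S|/k\rceil$ steps we have a point of $P$ that is integral on $S$ and has weight more than $\alpha$ there, which is impossible.

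Now suppose that $\ones^\top x\le\alpha$ is not valid for $P_t$, where $t\ge1$. By \eqref{eq:round} there is a state at time $t-1$ with score at least $n^{-p}$. Starting from it, the claim can be applied at most $p\log_{3/2}n$ times. When it no longer applies, the time is less than $\lceil8\alpha/k\rceil$. Thus
\[
t\le p\log_{3/2}n+\lceil8\alpha/k\rceil=O\big((\alpha/k)\ln n\big).
\]
As $\ln(1+k/\alpha)\le k/\alpha\le 2$, the desired bound follows.

\medskip
The remaining value $k=2\alpha+1$ follows from the case $k=2\alpha$, since $\cS^{2\alpha}\subseteq\cS^{2\alpha+1}$. \qed

\subsubsection{Parts (ii) and (iii)}

For (ii), by monotonicity it suffices to show that $\cL^{2^k}(Q)\subseteq\cS^k(Q)$ for every packing set $Q$. This is a standard separation argument. Let $M\in\cS^k$ and $x\in Q\setminus\conv(Q\setminus M)$. Choose a closed halfspace $H$ that contains $x$ and misses the compact set $\conv(Q\setminus M)$. The complement of $M$ is a union of at most $2^k$ nonempty polyhedra, each disjoint from the compact convex set $Q\cap H$. For each of them, choose an open halfspace that misses it and contains $Q\cap H$. The intersection $L$ of these halfspaces lies in $M$, so $L\in\cL^{2^k}$. Since $Q\setminus L$ misses $H$, we get $x\notin\conv(Q\setminus L)$.

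For (iii), let $\Gamma(v)$ be the set of neighbors of $v$, and put
\[
M=\{x\mid \ones^\top x>\alpha,\ \text{and } x_v>-1,\ nx_v+x(\Gamma(v))<n+1\text{ for all }v\in[n]\}.
\]
An integer point of $M$ would be the incidence vector of a stable set of size more than $\alpha$. So $M\in\cL^{2n+1}$. Every point of $P$ satisfies $nx_v+x(\Gamma(v))\le n$, and hence $P\setminus M=\{x\in P\mid\ones^\top x\le\alpha\}$. \qed

\section{Proofs for random graphs}\label{sec:random}

Throughout this section, $G=G(n,1/2)$ and $n$ is large. Put
\[
r(m)=2\log_2m-3\log_2\log_2m .
\]
We use the following weak form of the tail bound of Bollob\'as \cite{Bol}; see also \cite[Section 7.3]{AS}. For all sufficiently large $m$, the probability that $G(m,1/2)$ has stability number less than $r(m)$ is at most $\exp(-m^{3/2})$.

\begin{lemma}\label{lem:rwide}
With high probability, $\alpha\ge r(n)$ and $P$ is $(r(m),m)$-wide for every integer $m\ge\ln^3n$.
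\end{lemma}

\begin{proof}
The probability that some set of $m\ge\ln^3n$ vertices has stability number less than $r(m)$ is at most
\[
\sum_{m\ge\ln^3n}n^m e^{-m^{3/2}}\le\sum_{m\ge1}n^{-m}=o(1).
\]
Now apply Observation~\ref{obs:wide}. (For $m>n$ the conclusion is trivial.)
\end{proof}

\begin{lemma}\label{lem:good}
There is a constant $C>0$ with the following property. Let $S$ be a fixed set of $s\ge16$ vertices. With probability at least $1-s^{-2}$, we have $\alpha(S)\le2\log_2s+4$, and $x(S)\le\alpha(S)$ is valid for the $t$-th CG closure of $P$ for all
\begin{equation}\label{eq:time}
t\ge\frac{\ln^2s}{\ln2}+C\ln s\,\ln\ln s .
\end{equation}
\end{lemma}

\begin{proof}
For $2\le i\le s$, let $b_i=\lceil2\log_2i+1+3\ln s/\ln i\rceil$. For a fixed set $W$ of $i$ vertices,
\[
\Pr[\alpha(W)\ge b_i]\le i^{b_i}\,2^{-b_i(b_i-1)/2}\le2^{-\frac32b_i\ln s/\ln i}\le s^{-3},
\]
where the last step uses $b_i\ge2\log_2i$. Let $\phi_i$ be the fraction of the $i$-element subsets $W$ of $S$ with $\alpha(W)\ge b_i$. By Markov's inequality, $\sum_{i=2}^s\phi_i<1$ with probability at least $1-s^{-2}$. Assume this event.

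Since $\phi_s\in\{0,1\}$, we get $\phi_s=0$, and so $\alpha(S)\le b_s-1\le2\log_2s+4$. Also $\bar\alpha_i(S)+1\le b_i+i\phi_i$. Using $\sum_{i=2}^s\frac{\ln i}{i}=\frac12\ln^2s+O(1)$ and $\sum_{i=2}^s\frac1{i\ln i}=O(\ln\ln s)$, we obtain
\[
\Psi(S)\le3+\sum_{i=2}^s\frac{b_i}{i}=\frac{\ln^2s}{\ln2}+O(\ln s\,\ln\ln s).
\]
Theorem~\ref{thm:cg} with $\epsilon=1/\ln s$ completes the proof.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:rwide} and the event of Lemma~\ref{lem:good} for $S=[n]$. In particular, $\log_2n\le\alpha\le3\ln n$.

\subsection{Proof of Theorem~\ref{thm:split}}

Since $z_t^{\cS}\le z_t^{\cC}$, it suffices to prove the lower bounds for split cuts and the upper bounds for CG cuts.

\paragraph{Lower bounds.}
Let $P_t$ be the $t$-th split closure, and put $\ell_t=\sqrt{t\ln2}+6\ln\ln n$. We show by induction that
\begin{equation}\label{eq:ind}
P\subseteq e^{\ell_t}P_t\qquad\text{for }0\le t\le t^*.
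\end{equation}
This is clear for $t=0$. Assume it for $t$ and write $\ell=\ell_t$, so that $6\ln\ln n\le\ell\le2\ln n$. Let $m=\lceil e^\ell/\ell^2\rceil$. For large $n$ we have $\ln^3n\le m\le2e^\ell/\ell^2$ and $r(m)\ge\frac{2}{\ln2}(\ell-4\ln\ell)$. By Lemma~\ref{lem:rwide} and Theorem~\ref{thm:wide}(i), $P\subseteq e^{\ell+\delta}P_{t+1}$, where
\[
\delta=\frac1{r(m)}+\frac2{\ell^2}\le\frac{\ln2}{2(\ell-5\ln\ell)}\le\frac{\ln2}{2(\sqrt{t\ln2}+1)}\le\ell_{t+1}-\ell_t .
\]
The first inequality holds because $\ell$ is large. The second holds because $5\ln\ell\le6\ln\ln n-1$. The third follows from $\ell_{t+1}-\ell_t=\ln2/(\sqrt{(t+1)\ln2}+\sqrt{t\ln2})$. This proves \eqref{eq:ind}, and hence
\[
z_t^{\cS}\ge\frac{n\,e^{-\sqrt{t\ln2}}}{2\ln^6n}\qquad\text{for }0\le t\le t^*.
\]
The right-hand side exceeds $\alpha$ whenever $\sqrt{t\ln2}\le\ln n-8\ln\ln n$. Therefore $\rank_{\cS}(G)\ge t^*-O(\ln n\ln\ln n)$.

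\paragraph{Upper bounds.}
The bound $\rank_\cC(G)\le t^*+O(\ln n\ln\ln n)$ is Lemma~\ref{lem:good} for $S=[n]$.

For each power of two $s$ with $\ln n\le s\le n$, fix a cover of $[n]$ by $\lceil n/s\rceil\le2n/s$ sets of size $s$. Call a set \emph{bad} if the event of Lemma~\ref{lem:good} fails for it. The expected number of bad sets is at most $2n/s^3$. So there are more than $n/s^2$ of them with probability at most $2/s$. These probabilities sum to $O(1/\ln n)$. Hence, with high probability, for all such $s$ and all $t$ satisfying \eqref{eq:time},
\begin{equation}\label{eq:cover}
z_t^{\cC}\le\frac{2n}{s}(2\log_2s+4)+\frac{n}{s^2}\cdot s=O\Big(\frac{n\ln n}{s}\Big).
\end{equation}
Given $t\le t^*$, let $s$ be the largest number of the form $2^j$, $j\in\Z$, with $\ln s\le\sqrt{t\ln2}-C\ln\ln n$. Then $s\le n$. If $s\ge\ln n$, then \eqref{eq:time} holds and \eqref{eq:cover} applies. If $s<\ln n$, then $z_t^\cC\le n\le(n\ln n)/s$. In both cases $\ln(n/z^\cC_t)\ge\sqrt{t\ln2}-O(\ln\ln n)$. \qed

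\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Upper bounds.}
Since $\alpha\le3\ln n$, concavity gives $\ln(1+k/\alpha)\ge\frac13\ln(1+k/\ln n)$. The bound for $\cS^k$ now follows from Theorem~\ref{thm:branch}(i). For $\cL^k$, put $j=\lfloor\log_2k\rfloor$, so that $1\le j\le\alpha$. By parts (i) and (ii) of Theorem~\ref{thm:branch},
\[
\rank_{\cL^k}(G)\le\rank_{\cS^j}(G)=O\Big(\frac{\alpha\ln n}{j}\Big)=O\Big(\frac{\ln^2n}{\ln k}\Big).
\]
In particular, all the ranks in the theorem are $O(\ln^2n)$.

\paragraph{Lower bounds.}
The integrality gap is at least $n/(6\ln n)$. Let $t=\rank_{\cS^k}(G)$ and $m=\lceil\sqrt n\,\rceil$. Then $r(m)\ge\ln n$, so Lemma~\ref{lem:rwide} and Theorem~\ref{thm:wide}(i) give
\[
\frac{n}{6\ln n}\le\Big(1+\frac{k}{\ln n}\Big)^t(1+tm).
\]
As $tm=O(\sqrt n\,\ln^2n)$, the first factor on the right is at least $n^{1/3}$. Thus
\[
t\ge\frac{\ln n}{3\ln(1+k/\ln n)} .
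\]

Now let $t=\rank_{\cL^k}(G)$ with $k\le n^{1-\epsilon}$, and let $m=\lceil n^{\epsilon/2}\rceil$. Then $r(m)\ge\epsilon\ln n$, so Lemma~\ref{lem:rwide} and Theorem~\ref{thm:wide}(ii) give
\[
\frac{n}{6\ln n}\le e\,(ek)^{(2t+1)/(\epsilon\ln n)}\big(1+(k+1)tm\big).
\]
As $(k+1)tm=O(n^{1-\epsilon/2}\ln^2n)$, the power of $ek$ is at least $n^{\epsilon/3}$. Thus
\[
2t+1\ge\frac{\epsilon^2\ln^2n}{3\ln(ek)} .
\]
The right-hand side tends to infinity uniformly in $k$, so $t=\Omega(\epsilon^2\ln^2n/\ln k)$. \qed

\paragraph{The clique relaxation.}
Theorems~\ref{thm:split} and~\ref{thm:general} remain true if all clique inequalities are added to $P$ before the first round. The upper bounds carry over by monotonicity. For the lower bounds, the new packing set lies in $P$ and has the same integer hull, so it is $(r,h)$-wide whenever $P$ is. With high probability all cliques have size at most $3\ln n$, so it contains $\ones/(3\ln n)$. The initial value therefore drops by a factor of $O(\ln n)$, which the estimates above absorb.

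\end{document}
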